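\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N^+}
\newcommand{\V}{\mathcal V}

\title{A Short Proof of Data-Driven Global Stabilization\\ of Unknown Infinite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zaker, Mironchenko, Nejati and Lavaei showed that local controllers computed from noisy data render a countable network of unknown polynomial subsystems uniformly globally asymptotically stable. The hypotheses are known bounds on the noise and the couplings, a data-based matrix inequality for each subsystem, uniform bounds on the resulting certificates, and a spectral small-gain condition. The network and the feedback are taken to be Lipschitz on bounded subsets of $\ell^2$. This note gives a short, self-contained proof of that result, with the same constants and decay rate. The local step evaluates the matrix inequality at one vector and completes a square. The network step writes the weights of the Lyapunov function in closed form, so that the coupling terms cancel. No small-gain theorem or spectral theory of positive operators is used.
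\end{abstract}

\section{Introduction}

A platoon, a power grid or a swarm may have so many members that their number is best left out of the model. One then studies a countably infinite network and asks for estimates that are uniform over its subsystems. Input-to-state stability (ISS), due to \citet{Sontag}, suits this purpose. Each subsystem receives a Lyapunov function that decays up to a term caused by its neighbors, and a small-gain condition ensures that the decay prevails.

\citet{ZMNLa} carried out this program for polynomial subsystems that are known only through one noisy trajectory each. Their main result has two parts. Their Theorems~3.7 and~3.10 obtain local ISS controllers from data, for unknown and known coupling matrices respectively. Their Theorem~4.1 shows that, under a small-gain condition, these controllers make the network uniformly globally asymptotically stable (UGAS). This note reproves all three theorems.\footnote{Statements and numbering refer to the April 2026 version of that paper. A later revision adopts a different data model, with noisy states integrated over time windows, and allows the network to be reconfigured. Those extensions are not treated here.}

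\subsection{Key Challenges and Existing Proofs}

The main difficulty is to find weights $\mu_i$ for which the sum $\sum_i\mu_i\V_i$ of the local Lyapunov functions decays. The weights must be bounded above and bounded away from zero. For finite networks they come from the Perron--Frobenius theorem \citep{DIW}. For infinite networks, \citet{ZMNLa} take their existence from \citet{Kawan}, and the companion paper on linear subsystems \citep{ZMNLb} refers back to the same argument.

The proof of \citet[Lemma~V.10 and Theorem~VI.1]{Kawan}, reproduced in part by \citet[Sections~IV and~V]{Noroozi}, has several stages. It obtains weights from the spectral theory of positive operators, assuming temporarily that the local decay rates are bounded above. It then proves that the weighted sum is continuous, integrates the local Dini inequalities, and exchanges sum and integral. A further argument removes the upper bound on the rates. Part of this work serves a greater generality, since that theorem allows nonsmooth Lyapunov functions and external inputs.

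\subsection{Literature Overview on the Tools Used}

Two known ideas enter the proof below. The first is the sufficiency half of the S-procedure. It was applied to noisy data by \citet{vanWaarde} for linear systems and by \citet{Guo} for polynomial systems, and it also underlies the local theorems of \citet{ZMNLa}. See \citet{Chen} for related data-driven ISS designs.

The second is that a Neumann series produces subeigenvectors of a positive operator; see \citet[Proposition~3.10]{GM}. This already shortens the first stage above. However, the weights it directly yields approach zero when the decay rates are unbounded (Remark~\ref{rem:weights}), and it leaves the other stages in place.

\subsection{Contributions}

The stabilization theorem is due to \citet{ZMNLa}, and the sum-type construction with its decay rate is due to \citet{Kawan}. The contribution here is the proof.
\begin{enumerate}
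\item[\textsl{(i)}] The weights are given by one formula, $\mu_i=1+\eta_i/\kappa_i$, where $\kappa_i$ is the local decay rate and $\eta$ is a geometric series started at the column sums of the gain matrix. They are at least $1$ by construction and satisfy an exact balance equation. No upper bound on the rates is introduced, so none has to be removed.
\item[\textsl{(ii)}] The composed function is treated as a bounded quadratic form on $\ell^2$. The product rule then replaces the continuity proof, the integration of Dini derivatives, and the exchange of sum and integral.
\item[\textsl{(iii)}] The two local theorems receive one proof, consisting of a substitution and a completed square. Here the mechanism is that of the original, but the closed-loop representation lemma and the block-matrix manipulations are not needed.
\end{enumerate}
\citet{ZMNLa} define closed loops and control Lyapunov functions only for admissible feedbacks, meaning those that are Lipschitz on bounded subsets of $\ell^2$. We list admissibility explicitly as a hypothesis, because it does not follow from the others (Section~\ref{sec:integrators}). Without it, the same weights still give the decay estimate for componentwise solutions (Proposition~\ref{prop:weak}).

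\subsection{Organization}

Section~\ref{sec:problem} fixes the setting. Sections~\ref{sec:local} and~\ref{sec:global} prove the local and the network parts. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} closes the note.

\subsection{Notation}

We write $\N=\{1,2,\dots\}$, and sums over $i$ or $j$ run over $\N$ unless stated otherwise. The symbol $|\cdot|$ is the Euclidean or $\ell^2$ norm, $\|\cdot\|$ is the induced norm, and $|\cdot|_\infty$ is the supremum norm. The semidefinite order is written $\preceq$, and $\mathcal K$ and $\mathcal{KL}$ are the usual classes of comparison functions. An infinite matrix $\Omega=(\varpi_{ij})$ has operator norm $\|\Omega\|_{1,1}=\sup_j\sum_i|\varpi_{ij}|$ on $\ell^1$. When this is finite, its spectral radius is given by Gelfand's formula
\[
r(\Omega)=\lim_{k\to\infty}\|\Omega^k\|_{1,1}^{1/k}.
\]
This is the only spectral fact we use.

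\section{Problem Description}\label{sec:problem}

\subsection{Subsystems}

\begin{definition}
For $i\in\N$, the subsystem $\Sigma_i$ is
\begin{equation}\label{eq:sub}
\dot x_i=A_i\mathcal F_i(x_i)+B_i\mathcal G_i(x_i)u_i+D_iw_i,
\qquad \mathcal F_i(x_i)=\Psi_i(x_i)x_i .
\end{equation}
Here $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$, and $w_i\in\prod_{j\in\mathbf M_i}\R^{n_j}$ for a finite set of neighbors $\mathbf M_i\subset\N\setminus\{i\}$. The polynomial matrices $\Psi_i$ and $\mathcal G_i$ are known. The constant matrices $A_i$ and $B_i$ are unknown, and $D_i$ may be known or unknown.
\end{definition}

\begin{assumption}\label{as:lip}
For each $\varphi>0$, the maps $f_i:=A_i\mathcal F_i$ and $g_i:=B_i\mathcal G_i$ have a Lipschitz constant $L$ on $\{|x_i|\le\varphi\}$ that is independent of $i$.
\end{assumption}

\subsection{Infinite Networks}

Let $X$ and $U$ be the Hilbert spaces of square-summable sequences $x=(x_i)$ and $u=(u_i)$.

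\begin{definition}\label{def:net}
The network $\Sigma$ is the differential equation $\dot x=F(x,u)$ in $X$ whose right-hand side $F:X\times U\to X$ has the components \eqref{eq:sub}, with $w_i=(x_j)_{j\in\mathbf M_i}$. A feedback $K:X\to U$ is \emph{admissible} if it is Lipschitz on bounded sets. For such $K$, the closed loop $\Sigma_K$ is $\dot x=F(x,K(x))$.
\end{definition}

The next lemma is routine and is included to keep the note self-contained.

\begin{lemma}\label{lem:wp}
Let Assumption~\ref{as:lip} hold and let $K$ be admissible. For each $x_0\in X$, the closed loop $\Sigma_K$ has a unique maximal solution $\phi_K(\cdot,x_0)$. It is continuously differentiable in $X$, and if it is bounded then it exists for all $t\ge0$.
\end{lemma}

\begin{proof}
By the Picard--Lindel\"of theorem, these conclusions hold for every vector field on a Banach space that is Lipschitz on bounded sets. So it suffices to show that $F$ has this property. Put $E_i(x,u):=f_i(x_i)+(g_i(x_i)-g_i(0))u_i$. Then $E_i(0,0)=0$, and for arguments of norm at most $\varphi$,
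\[
|E_i(x,u)-E_i(y,v)|\le L(1+\varphi)|x_i-y_i|+L\varphi|u_i-v_i| .
\]
Hence $E=(E_i)$ maps into $X$ and is Lipschitz on bounded sets. The remainder $F-E:X\times U\to X$ is linear, with continuous components $D_iw_i+g_i(0)u_i$. Its graph is therefore closed, and so it is bounded.
\end{proof}

The proof shows that, under Assumption~\ref{as:lip}, $F$ is $X$-valued exactly when the coupling operator $x\mapsto(D_iw_i)$ is bounded and $\sup_i\|g_i(0)\|<\infty$. The revision of \citet{ZMNLa} proves well-posedness from these two conditions.

\subsection{Stability Properties}

\begin{definition}
The closed loop $\Sigma_K$ is \emph{UGAS} if all solutions exist for $t\ge0$ and satisfy $|\phi_K(t,x_0)|\le\beta(|x_0|,t)$ for a single $\beta\in\mathcal{KL}$. A function $\V:X\to[0,\infty)$ is a \emph{control Lyapunov function (CLF)} under an admissible $K$ if there are $\underline\alpha,\overline\alpha,\kappa>0$ with
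\begin{equation}\label{eq:clf}
\underline\alpha|x|^2\le\V(x)\le\overline\alpha|x|^2,\qquad
\dot\V(x)\le-\kappa\V(x)\qquad\text{for all }x\in X.
\end{equation}
Here $\dot\V(x)$ is the upper right Dini derivative of $t\mapsto\V(\phi_K(t,x))$ at $0$.
\end{definition}

\begin{definition}
Fix a feedback $u_i=u_i(x_i)$. The subsystem $\Sigma_i$ is \emph{ISS} if there are $\beta_i\in\mathcal{KL}$ and $\chi_i\in\mathcal K$ such that all solutions with essentially bounded input $w_i$ exist for $t\ge0$ and satisfy $|x_i(t)|\le\beta_i(|x_i(0)|,t)+\chi_i(\operatorname{ess\,sup}|w_i|)$. A smooth function $\V_i$ is an \emph{ISS Lyapunov function} if there are $\underline\alpha_i,\overline\alpha_i,\kappa_i>0$ and $\rho_i\ge0$ with
\begin{equation}\label{eq:iss}
\underline\alpha_i|x_i|^2\le\V_i(x_i)\le\overline\alpha_i|x_i|^2,\qquad
\dot\V_i\le-\kappa_i\V_i(x_i)+\rho_i|w_i|^2
\end{equation}
for all $x_i$ and $w_i$, where $\dot\V_i$ is the derivative along \eqref{eq:sub}.
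\end{definition}

\begin{problem}
Starting from the data-based conditions of \citet{ZMNLa}, derive \eqref{eq:iss}, \eqref{eq:clf} and UGAS by direct computation, without invoking a small-gain theorem.
\end{problem}

\section{ISS Lyapunov Functions from Data}\label{sec:local}

\subsection{Data and Noise}

A trajectory of $\Sigma_i$ is sampled at the times $t_k=t_0+k\tau$. Let $\mathbf J_i$, $\mathbf G_i$, $\mathbf W_i$ and $\mathbf X_i^{\mathsf d}$ be the matrices whose columns, for $k=0,\dots,T-1$, are respectively
\[
\mathcal F_i(x_i(t_k)),\qquad \mathcal G_i(x_i(t_k))u_i(t_k),\qquad w_i(t_k),\qquad
\frac{x_i(t_{k+1})-x_i(t_k)}{\tau}.
\]
The noise $\Delta_i$ is the matrix of true derivatives $\dot x_i(t_k)$ minus $\mathbf X_i^{\mathsf d}$, so that
\[
\mathbf X_i^{\mathsf d}+\Delta_i=A_i\mathbf J_i+B_i\mathbf G_i+D_i\mathbf W_i .
\]

\begin{assumption}\label{as:noise}
A matrix $\Lambda_i$ and a number $\varkappa_i$ are known such that $\Delta_i\Delta_i^\top\preceq\Lambda_i\Lambda_i^\top$ and $\|D_i\|\le\varkappa_i$. If $D_i$ is known, we take $\varkappa_i=\|D_i\|$.
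\end{assumption}

\subsection{Input-to-State Stabilizing Controllers}

The design variables are a symmetric matrix $P_i\succ0$ and a polynomial matrix $\mathbf K_i(x_i)$. They define
\begin{equation}\label{eq:design}
u_i=\mathbf K_i(x_i)P_ix_i,\qquad \V_i(x_i)=x_i^\top P_ix_i .
\end{equation}
If $D_i$ is unknown, put
\[
S_i=[A_i\ \ B_i\ \ D_i],\quad
\mathbf Y_i=\mathbf X_i^{\mathsf d},\quad
\mathbf Q_i=\begin{bmatrix}\mathbf J_i\\ \mathbf G_i\\ \mathbf W_i\end{bmatrix},\quad
\Pi_i(x_i)=\begin{bmatrix}\Psi_i(x_i)P_i^{-1}\\ \mathcal G_i(x_i)\mathbf K_i(x_i)\\ 0\end{bmatrix}.
\]
If $D_i$ is known, delete the last block of $S_i$, $\mathbf Q_i$ and $\Pi_i$, and put $\mathbf Y_i=\mathbf X_i^{\mathsf d}-D_i\mathbf W_i$. In both cases, the data relation and the controlled subsystem read
\begin{equation}\label{eq:two}
S_i\mathbf Q_i-\mathbf Y_i=\Delta_i,\qquad
\dot x_i=S_i\Pi_i(x_i)P_ix_i+D_iw_i .
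\end{equation}

\begin{assumption}\label{as:lmi}
There are $\kappa_i,\vartheta_i>0$ and a polynomial $\gamma_i\ge0$ such that, for all $x_i\in\R^{n_i}$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}(\kappa_i+\vartheta_i)P_i^{-1}&\Pi_i(x_i)^\top\\ \Pi_i(x_i)&0\end{bmatrix}
\preceq\gamma_i(x_i)
\begin{bmatrix}\mathbf Y_i\mathbf Y_i^\top-\Lambda_i\Lambda_i^\top&-\mathbf Y_i\mathbf Q_i^\top\\
-\mathbf Q_i\mathbf Y_i^\top&\mathbf Q_i\mathbf Q_i^\top\end{bmatrix}.
\end{equation}
\end{assumption}

This is Assumption~3.5 of \citet{ZMNLa} when $D_i$ is unknown, and their Assumption~3.9 when it is known. The next statement therefore comprises their Theorems~3.7 and~3.10.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:noise} and~\ref{as:lmi}, the controller in \eqref{eq:design} makes $\Sigma_i$ ISS, and $\V_i$ satisfies \eqref{eq:iss} with the rate $\kappa_i$ of \eqref{eq:lmi} and
\[
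\underline\alpha_i=\lambda_{\min}(P_i),\qquad
\overline\alpha_i=\lambda_{\max}(P_i),\qquad
\rho_i=\frac{\|\sqrt{P_i}\|^2\varkappa_i^2}{\vartheta_i}=\frac{\overline\alpha_i\varkappa_i^2}{\vartheta_i}.
\]
\end{theorem}

\begin{proof}
Drop the index $i$. The two bounds on $\V$ are the eigenvalue bounds for $P$. Put $p=Px$, and evaluate both sides of \eqref{eq:lmi}, as quadratic forms, at the vector $(p,S^\top p)$. By \eqref{eq:two} and the noise bound,
\[
(\kappa+\vartheta)\V(x)+2p^\top S\Pi(x)p
\le\gamma(x)\big(|\Delta^\top p|^2-|\Lambda^\top p|^2\big)\le0 .
\]
Since $\dot\V=2p^\top S\Pi(x)p+2x^\top PDw$, it follows that
\[
\dot\V+\kappa\V(x)\le2x^\top PDw-\vartheta\V(x)
=\frac{\V(Dw)-\V(Dw-\vartheta x)}{\vartheta}\le\rho|w|^2 .
\]
Integration gives $\V(x(t))\le e^{-\kappa t}\V(x(0))+(\rho/\kappa)\operatorname{ess\,sup}|w|^2$, which excludes blow-up and proves ISS.
\end{proof}

\section{Composed Control Lyapunov Function with Explicit Weights}\label{sec:global}

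Define the gains $\theta_{ij}=\rho_i/\underline\alpha_j$ for $j\in\mathbf M_i$, and $\theta_{ij}=0$ otherwise. In the network $|w_i|^2=\sum_{j\in\mathbf M_i}|x_j|^2$. Writing $\V_j$ for $\V_j(x_j)$, we thus obtain from \eqref{eq:iss}
\begin{equation}\label{eq:diss}
\dot\V_i\le-\kappa_i\V_i+\sum_j\theta_{ij}\V_j .
\end{equation}
Let $b_j=\sum_i\theta_{ij}$ be the column sums of the gains. The uniformity conditions are
\begin{equation}\label{eq:unif}
\underline\zeta:=\inf_i\underline\alpha_i>0,\qquad
\overline\zeta:=\sup_i\overline\alpha_i<\infty,\qquad
\underline\kappa:=\inf_i\kappa_i>0,\qquad
\sup_jb_j<\infty .
\end{equation}
Under them, the gain operator $\Omega=(\theta_{ij}/\kappa_i)_{i,j\in\N}$ is bounded on $\ell^1$. The following is Theorem~4.1 of \citet{ZMNLa}. Their further condition $\sup_i\rho_i<\infty$ is not needed.

\begin{theorem}\label{thm:global}
Let the network $\Sigma$ satisfy Assumption~\ref{as:lip}, and let each subsystem satisfy Assumptions~\ref{as:noise} and~\ref{as:lmi}. Let the feedback $K=(u_i)_{i\in\N}$ given by \eqref{eq:design} be admissible. Suppose that \eqref{eq:unif} holds and that $r(\Omega)<1$.

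Then for each $\varepsilon>0$ there are weights $\mu_i$, with $\underline\mu:=\inf_i\mu_i\ge1$ and $\overline\mu:=\sup_i\mu_i<\infty$, and a positive constant
\[
\kappa_\infty\ge(1-r(\Omega))\underline\kappa-\varepsilon,
\]
such that $\V(x)=\sum_i\mu_i\V_i(x_i)$ is a CLF under $K$ with $\underline\alpha=\underline\mu\,\underline\zeta$, $\overline\alpha=\overline\mu\,\overline\zeta$ and $\kappa=\kappa_\infty$. The closed loop $\Sigma_K$ is UGAS, and
\begin{equation}\label{eq:exp}
|\phi_K(t,x_0)|\le\sqrt{\overline\alpha/\underline\alpha}\;e^{-\kappa_\infty t/2}\,|x_0|
\qquad\text{for all }t\ge0,\ x_0\in X.
\end{equation}
\end{theorem}

\begin{proof}
Choose $s\in(r(\Omega),1)$ with $(s-r(\Omega))\underline\kappa\le\varepsilon$, and set $\kappa_\infty=(1-s)\underline\kappa$. Regard $b=(b_j)$ as a row vector and define
\begin{equation}\label{eq:weights}
\eta=\sum_{k=0}^\infty\frac{b\,\Omega^k}{s^{k+1}},\qquad
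\mu_i=1+\frac{\eta_i}{\kappa_i}.
\end{equation}
The series converges in $\ell^\infty$ by the root test, because $|b\,\Omega^k|_\infty\le|b|_\infty\|\Omega^k\|_{1,1}$. Its terms are nonnegative, so $1\le\mu_i\le1+|\eta|_\infty/\underline\kappa$. Splitting off the first term gives $s\eta=b+\eta\Omega$, which is the balance equation
\begin{equation}\label{eq:balance}
s\eta_j=\sum_i\theta_{ij}+\sum_i\frac{\eta_i}{\kappa_i}\theta_{ij}=\sum_i\mu_i\theta_{ij}.
\end{equation}
Theorem~\ref{thm:local} provides \eqref{eq:diss}. Multiply it by $\mu_i$ and use $(\kappa_i-\kappa_\infty)\mu_i\ge s\kappa_i\mu_i\ge s\eta_i$ to get
\begin{equation}\label{eq:key}
\mu_i\big(\dot\V_i+\kappa_\infty\V_i\big)\le\sum_j\mu_i\theta_{ij}\V_j-s\eta_i\V_i .
\end{equation}

All eigenvalues of the matrices $\mu_iP_i$ lie in $[\underline\alpha,\overline\alpha]$. Hence $\mathcal P=\operatorname{diag}(\mu_iP_i)$ is a bounded symmetric operator on $X$, and $\V(x)=\langle\mathcal Px,x\rangle$ obeys the two bounds in \eqref{eq:clf}. Solutions are differentiable in $X$, so the product rule gives
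\[
\dot\V=2\langle\mathcal Px,\dot x\rangle=\sum_i\mu_i\dot\V_i .
\]
Now sum \eqref{eq:key} over $i$. The double series has nonnegative terms, so by \eqref{eq:balance} it equals $s\sum_j\eta_j\V_j$, which is finite. The right-hand side therefore sums to zero, and $\dot\V\le-\kappa_\infty\V$.

Thus $e^{\kappa_\infty t}\V(\phi_K(t,x_0))$ is nonincreasing, which gives \eqref{eq:exp} as long as the solution exists. In particular the solution is bounded, so it exists for all $t\ge0$ by Lemma~\ref{lem:wp}.
\end{proof}

The proof of the main result is now complete. The rest of this section comments on the weights and on admissibility.

\begin{remark}\label{rem:weights}
The construction of \citet[Proposition~3.10]{GM} gives a bounded row vector $z$ with $\inf_iz_i>0$ and $z\Omega\le sz$. The associated weights $z_i/\kappa_i$ have a positive infimum only if $\sup_i\kappa_i<\infty$, which is the extra hypothesis in \citet[Lemma~V.10]{Kawan}. In \eqref{eq:weights}, the lower bound comes from the added constant $1$ instead. That constant contributes exactly $b_j$ to the sum $\sum_i\mu_i\theta_{ij}$, and starting the series at $b$ absorbs this contribution.
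\end{remark}

Since $u_i(0)=0$, the feedback $K$ is admissible whenever the local controllers are Lipschitz on balls uniformly in $i$. This holds, for example, if only finitely many different controllers occur. If $K$ is not admissible, the closed loop need not be a differential equation in $X$, but it can still be read one component at a time. Call $\xi:[0,t_*)\to X$ a \emph{componentwise solution} if it is bounded on compact intervals, and each $\xi_i$ is continuously differentiable and solves the $i$-th closed-loop equation.

\begin{proposition}\label{prop:weak}
Let each subsystem satisfy Assumptions~\ref{as:noise} and~\ref{as:lmi}, let \eqref{eq:unif} hold, and let $r(\Omega)<1$. Assume nothing further about $F$ or $K$, and define $\V$ and $\kappa_\infty$ as in the preceding proof. Then every componentwise solution satisfies
\[
\V(\xi(t))\le e^{-\kappa_\infty t}\V(\xi(0)),
\]
and hence the estimate in \eqref{eq:exp}. From each $x_0\in X$ there starts at least one componentwise solution defined on $[0,\infty)$.
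\end{proposition}

\begin{proof}
The bounds on $\V$ and the relations \eqref{eq:balance} and \eqref{eq:key} used only the present hypotheses. Put $y_i(t)=e^{\kappa_\infty t}\V_i(\xi_i(t))$ and $I_i=\int_0^ty_i$. Local boundedness gives $\sum_iI_i<\infty$. Multiplying \eqref{eq:key} by $e^{\kappa_\infty t}$ and integrating, we get
\[
\mu_i\big(y_i(t)-y_i(0)\big)\le\sum_j\mu_i\theta_{ij}I_j-s\eta_iI_i .
\]
The right-hand side sums to zero by \eqref{eq:balance}, which proves the estimate.

For existence, let $\xi^\nu$ solve the first $\nu$ equations, starting from the first $\nu$ components of $x_0$, with $\xi^\nu_j\equiv0$ for $j>\nu$. Along $\xi^\nu$, inequality \eqref{eq:key} holds for $i\le\nu$, and it holds trivially for $i>\nu$. So $|\xi^\nu(t)|^2\le(\overline\alpha/\underline\alpha)|x_0|^2$, and $\xi^\nu$ is global. For each fixed $i$, the functions $\xi_i^\nu$ and their derivatives are then bounded uniformly in $\nu$ and $t$. By the Arzel\`a--Ascoli theorem, a diagonal subsequence converges locally uniformly in every component. The limit solves each equation in integral form, since $\mathbf M_i$ is finite, and it is bounded in $X$ by Fatou's lemma.
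\end{proof}

\section{Worked Examples}\label{sec:examples}

\subsection{Cascade Network}

Take $\mathbf M_1=\emptyset$ and $\mathbf M_i=\{i-1\}$ for $i\ge2$, a topology used in the spacecraft and Lorenz studies of \citet{ZMNLa}. Suppose that $\kappa_i=\underline\kappa$ and $\theta_{i,i-1}=q\underline\kappa$, with $0<q<1$. Then $\Omega$ is $q$ times the right shift, so $r(\Omega)=q$, $b_j=q\underline\kappa$ and $b\,\Omega=qb$. Formula \eqref{eq:weights} gives
\[
\eta_j=\frac{q\underline\kappa}{s-q},\qquad \mu_j=\frac{s}{s-q}.
\]
The CLF of Theorem~\ref{thm:global} is in this case a multiple of the unweighted sum $\sum_i\V_i$.

\subsection{Network of Integrators}\label{sec:integrators}

This example shows that admissibility does not follow from the other hypotheses of Theorem~\ref{thm:global}. Let $\dot x_i=u_i$ be scalar, with $\Psi_i=\mathcal G_i=1$ and with $D_i=0$ known, so that $S_i=[0\ \ 1]$. Sample the trajectory $x_i(t)=2^{-i}t$ with $t_0=0$, $\tau=1$ and $T=2$. The forward differences are exact, so we may take $\Lambda_i=0$. The matrix
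\[
\mathbf Q_i=2^{-i}\begin{bmatrix}0&1\\1&1\end{bmatrix}
\]
is invertible. Choose $P_i=\kappa_i=\vartheta_i=1$ and $\mathbf K_i=-(i+1)$. Every vector of $\R^3$ has the form $(p,S_i^\top p+e)$ with $p\in\R$ and $e\in\R^2$, and at this vector \eqref{eq:lmi} reads
\[
-2i\,p^2+2p\,e^\top\Pi_i\le\gamma_i|\mathbf Q_i^\top e|^2 .
\]
The left-hand side is at most $(e^\top\Pi_i)^2$, so the inequality holds with $\gamma_i=|\mathbf Q_i^{-1}\Pi_i|^2$. Moreover $\rho_i=0$ and $\Omega=0$, so all the other hypotheses are met. Yet $K(x)=(-(i+1)x_i)_{i\in\N}$ sends the point $(1/(i+1))_{i\in\N}\in X$ outside $U$. This closed loop is covered by Proposition~\ref{prop:weak}.

\section{Conclusion}\label{sec:conclusion}

The stabilization theorem of \citet{ZMNLa} follows from two computations. Evaluating the data-based matrix inequality at $(P_ix_i,S_i^\top P_ix_i)$ gives the local dissipation inequality. Under the uniformity and small-gain conditions, the weights $1+\eta_i/\kappa_i$ then make the coupling terms cancel in the sum. For admissible feedbacks this yields the CLF, the decay rate and UGAS. For other feedbacks it yields the same estimate for componentwise solutions, whose uniqueness is not addressed here.

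\begin{thebibliography}{99}

\bibitem[Chen et~al.(2025)]{Chen}
Chen, H., Bisoffi, A. and De~Persis, C. (2025), `Data-driven input-to-state stabilization of polynomial systems', \emph{SIAM Journal on Control and Optimization} 63(6), 3915--3940.

\bibitem[Dashkovskiy et~al.(2011)]{DIW}
Dashkovskiy, S., Ito, H. and Wirth, F. (2011), `On a small gain theorem for ISS networks in dissipative Lyapunov form', \emph{European Journal of Control} 17(4), 357--365.

\bibitem[Gl\"uck and Mironchenko(2021)]{GM}
Gl\"uck, J. and Mironchenko, A. (2021), `Stability criteria for positive linear discrete-time systems', \emph{Positivity} 25, doi:10.1007/s11117-021-00853-2. Numbering as in arXiv:2011.02251.

\bibitem[Guo et~al.(2022)]{Guo}
Guo, M., De~Persis, C. and Tesi, P. (2022), `Data-driven stabilization of nonlinear polynomial systems with noisy data', \emph{IEEE Transactions on Automatic Control} 67(8), 4210--4217.

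\bibitem[Kawan et~al.(2021)]{Kawan}
Kawan, C., Mironchenko, A., Swikir, A., Noroozi, N. and Zamani, M. (2021), `A Lyapunov-based small-gain theorem for infinite networks', \emph{IEEE Transactions on Automatic Control} 66(12), 5830--5844. Numbering as in arXiv:1910.12746.

\bibitem[Noroozi et~al.(2020)]{Noroozi}
Noroozi, N., Mironchenko, A., Kawan, C. and Zamani, M. (2020), `Small-gain theorem for stability, cooperative control and distributed observation of infinite networks', arXiv:2002.07085.

\bibitem[Sontag(1989)]{Sontag}
Sontag, E.~D. (1989), `Smooth stabilization implies coprime factorization', \emph{IEEE Transactions on Automatic Control} 34(4), 435--443.

\bibitem[van Waarde et~al.(2022)]{vanWaarde}
van Waarde, H.~J., Camlibel, M.~K. and Mesbahi, M. (2022), `From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma', \emph{IEEE Transactions on Automatic Control} 67(1), 162--175.

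\bibitem[Zaker et~al.(2026a)]{ZMNLa}
Zaker, M., Mironchenko, A., Nejati, A. and Lavaei, A. (2026a), `Data-driven global stabilization of unknown infinite networks', arXiv:2604.11024.

\bibitem[Zaker et~al.(2026b)]{ZMNLb}
Zaker, M., Mironchenko, A., Nejati, A. and Lavaei, A. (2026b), `Data-driven stabilizing controller design for linear infinite networks', arXiv:2606.17509.

\end{thebibliography}

\end{document}
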